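# On ReLU Generators with the Same Distribution: A Complete Characterization

Claude

*Autonomous unpublished manuscript*

## Abstract

A deep generative model passes Gaussian noise through a neural network, and training sees only the distribution of the output. Existing identifiability theorems for ReLU networks describe what this distribution reveals under invertibility conditions, which exclude models with more latent than observed variables. We answer the question for all weights, architectures and dimensions. Two ReLU generators have the same distribution if and only if one is obtained from the other by cutting the latent space into countably many polyhedra and rotating each about the origin. Consequently, generators that agree under the Gaussian prior agree under every rotation-invariant prior, and an explicit finite number of moments certifies the agreement. The characterization extends to Gaussian mixture priors, where it identifies the weighted set of decoded cluster centers for every ReLU decoder. We also determine exactly which scalar generators are identifiable up to a single rotation.

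## 1 Introduction

A generative model represents data as $X=f(Z)$, where $Z$ is a latent Gaussian vector and $f$ is a neural network. The identifiability problem asks how two networks must be related when they generate the same distribution. The answer tells us which uses of the latent space are determined by the data. For example, practitioners shrink the latent variance to improve samples [12], and they cluster data with a mixture prior [10]. A priori, two models that fit the data perfectly could disagree in both tasks.

For unrestricted nonlinear maps the ambiguity is very large [9, 18]. One remedy is to observe auxiliary variables [11], and another is to restrict the class of maps. For polynomial generators, Grünbaum [7] found cubics that have the same law but are not related by a rotation. Chen et al. [5] proved recovery up to rotation for certain smoothed polynomial generators with many more outputs than latent variables.

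The closest work concerns piecewise affine generators, which include ReLU networks. Kivva et al. [13] showed that a Gaussian mixture prior is identifiable up to an affine map among generators that are injective over some open part of their range. Among injective generators, they also identified the generator. They left aside the overcomplete case, with more latent than observed variables, expecting it to need stronger assumptions or a weaker notion of identifiability. Wu [17] allows non-injective and even discontinuous generators, but requires equal latent and observed dimensions, invertible affine pieces, and further nondegeneracy conditions. Both arguments use the fact that the observed density is locally a finite sum of Gaussians. This fails when the affine pieces have kernels, because each piece then contributes an integral over a polyhedral slice.

In this paper, we find the exact notion of identifiability that holds for all continuous piecewise affine generators. We assume nothing about injectivity, rank, genericity, size or dimension for either model. Cutting the latent space into pieces and rotating them to form a new partition clearly preserves the output distribution. We prove that this is the only ambiguity.

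The proof expands the moment generating function in linearly independent iterated integrals. Their coefficients are Gaussian measures of polyhedra, and a measure alone does not reveal where a polyhedron lies. We recover the missing information by varying the variance of the prior. Continuity of the generator forces the coefficients to satisfy a linear differential equation in the variance, so their values at one variance determine their values at all others.

## 2 Main Results

A *generator* is a continuous map $f:\mathbb R^m\to\mathbb R^n$ with the following property. The space $\mathbb R^m$ is covered by finitely many closed convex polyhedra $P$ with nonempty, pairwise disjoint interiors, and $f(z)=A_Pz+b_P$ on each. We call these polyhedra *regions*. Every network built from affine layers, ReLU, leaky ReLU, max pooling and skip connections is a generator. We write $N(f)$ for the total number of nonempty faces of the regions, counted separately for each region and including the regions themselves.

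Let $\gamma_s=\mathcal N(0,sI_m)$ and $\gamma=\gamma_1$. We write $f_\#\rho$ for the law of $f(Z)$ when $Z\sim\rho$. A *rotation* is any element of the orthogonal group $O(m)$. To compare generators with different latent dimensions, we pad the smaller one with unused coordinates. Additive Gaussian noise of unknown covariance $\Gamma$ is covered, since $(z,e)\mapsto f(z)+\Gamma^{1/2}e$ is again a generator. All proofs are in the supplementary material.

### 2.1 What the distribution determines

The *type* of a region $P$ is the pair $\tau=(A_PA_P^\top,b_P)$. Let $\Omega^f_\tau$ be the union of the regions of type $\tau$, and put

$$M^f_\tau(\xi,s)=\int_{\Omega^f_\tau}e^{\langle \xi,f(z)\rangle}\,d\gamma_s(z).$$

The images of the regions may overlap arbitrarily. Their contributions can still be separated by type.

**Proposition 1.** *If $f_\#\gamma=g_\#\gamma$, then $M^f_\tau(\cdot,1)=M^g_\tau(\cdot,1)$ for every type $\tau$.*

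This does not yet locate the regions. If $f(z)=z_1$ on the slab $\beta_1\le z_2\le\beta_2$, the contribution of the slab depends only on the Gaussian measure of $[\beta_1,\beta_2]$. Our key result uses continuity to go further. For almost every $z$, define

$$J_f(z)=\big(f(z),\ \|z\|,\ Df(z)z,\ Df(z)Df(z)^\top\big).$$

This records the output and all inner products among the latent vector and the rows of the Jacobian.

**Theorem 2.** *If two generators satisfy $f_\#\gamma=g_\#\gamma$, then $(J_f)_\#\gamma=(J_g)_\#\gamma$.*

**Remark 3.** For a given latent dimension, the law of the output therefore determines the posterior law of $\|Z\|$. This holds even if the output is a scalar and $m$ is arbitrarily large.

**Corollary 4.** *If $f_\#\gamma=g_\#\gamma$, then $f_\#\gamma_s=g_\#\gamma_s$ for all $s>0$. Moreover, $f(0)=g(0)$, and $f$ and $g$ have the same Lipschitz constant.*

### 2.2 Characterization via cutting and rotating

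Suppose that countably many convex polyhedra $U_i$ and rotations $O_i$ are such that both $(U_i)$ and $(O_iU_i)$ partition $\mathbb R^m$ up to null sets. We call the map $T$ that equals $O_i$ on $U_i$ a *cut-and-rotate map*.

**Theorem 5.** *Let $f,g:\mathbb R^m\to\mathbb R^n$ be generators, and let $N=N(f)+N(g)$. The following are equivalent.*

1. *$f_\#\gamma=g_\#\gamma$.*
2. *The moments of $f_\#\gamma$ and $g_\#\gamma$ of total degree less than $N(N+1)/2$ agree.*
3. *$f_\#\rho=g_\#\rho$ for every rotation-invariant probability measure $\rho$.*
4. *$g=f\circ T$ almost everywhere, for some cut-and-rotate map $T$.*

**Remark 6.** If every affine piece of $f$ has rank at least $m-1$, then finitely many polyhedra suffice in (4).

We next consider the *mixture models* of [13]. These are laws $f_\#\sum_j\pi_j\mathcal N(\mu_j,\Sigma_j)$, with finitely many components, positive weights, and possibly singular covariances. Split the circle $\mathbb T=\mathbb R/\mathbb Z$ into arcs of lengths $\pi_j$. The *standard form* of the model is

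$$F(z,\theta)=f(\mu_j+\Sigma_j^{1/2}z)\qquad\text{for }\theta\text{ in the }j\text{th arc}.$$

It generates the model's law when $z\sim\gamma$ and $\theta$ is independent and uniform. Cut-and-rotate maps of $\mathbb R^m\times\mathbb T$ are defined as before, with pieces of the form polyhedron $\times$ arc, moved by elements of $O(m)\times\mathbb T$.

**Theorem 7.** *Two mixture models with standard forms $F$ and $G$ have the same law if and only if $G=F\circ T$ almost everywhere, for some cut-and-rotate map $T$ of $\mathbb R^m\times\mathbb T$.*

**Corollary 8.** *The law of a mixture model determines the measure $\sum_j\pi_j\delta_{f(\mu_j)}$. In particular, among models whose decoded centers $f(\mu_j)$ are distinct, the number of clusters, their weights and their decoded centers are identifiable.*

### 2.3 When a single rotation suffices

Call $f$ *rigid* if every generator $g$ with $g_\#\gamma=f_\#\gamma$, of any size and latent dimension, satisfies $g=f\circ O$ for one rotation $O$ after padding.

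**Theorem 9.**

(a) *A scalar generator is rigid if and only if it has the form $f(z)=\psi(\langle v,z\rangle)$ with $\psi$ nondecreasing.*

(b) *Every injective generator is rigid.*

(c) *For every $m$ there is a rigid generator $\mathbb R^m\to\mathbb R^2$ that does not factor through a linear map of rank less than $m$.*

**Further discussion.** For the Gaussian prior, part (b) strengthens [13] by removing the injectivity and dimension assumptions on the fitted model. Parts (a) and (c) address the overcomplete case. With one output, identifiability up to a single rotation among all generators fails whenever more than one latent direction is used. With two outputs, it can hold for any number of latent directions. Theorem 5 describes the remaining ambiguity whenever rigidity fails.

## 3 Examples

### 3.1 A pair that needs two rotations

Let

$$f(z)=\operatorname{median}(0,\,z_1,\,z_1+z_2),\qquad g(z)=\operatorname{ReLU}(z_1)-\operatorname{ReLU}(-z_2).$$

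Their equality in law is a case of Wendel's identity [16]. Checking signs shows that $g(z)=f(z_1,z_2)$ when $z_1+z_2\ge0$, and $g(z)=f(z_2,z_1)$ otherwise. This is a cut-and-rotate map with two pieces. No single rotation works: $g$ vanishes on a quadrant, whereas the interior of $\{f=0\}$ consists of two opposite sectors of angle $\pi/4$.

### 3.2 The effect of each assumption

Let $\Phi$ be the standard normal distribution function, and let $c=\Phi^{-1}(3/4)$.

- **Continuity.** The piecewise affine maps $\mathbf 1\{|z|<c\}$ and $\mathbf 1\{|z|>c\}$ have the same law under $\gamma_s$ only when $s=1$.
- **Piecewise affinity.** The smooth map $\Phi^{-1}((1+\Phi(z))/2)$ has the same law under $\gamma$ as $|z|$, but takes the value $c\neq0$ at the origin.
- **Gaussianity.** Under the uniform prior on $[-1,1]$, the generators $z$ and $2|z|-1$ have the same law but differ at the origin.

ReLU networks can approximate the smooth map in the second example. Hence any approximate version of Corollary 4 must depend on the complexity of the networks.

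## 4 Conclusion

We have characterized equality in distribution for all ReLU generators with Gaussian or Gaussian mixture priors. The only ambiguity is to cut and rotate the standardized latent space. In particular, reduced-variance sampling and weighted decoded cluster centers are determined by the data distribution. The results concern exact population laws. We have not determined whether finitely many pieces always suffice, nor classified the rigid generators with two or more outputs.

## Supplementary Material

### A. Background: an expansion in iterated integrals

Let $\varphi=\Phi'$. A *letter* is a pair $\ell=(\alpha,\beta)$ with $\alpha>0$ and $\beta\in\mathbb R$. A *word* is a finite sequence of letters. Define

$$\omega_\ell(t,s)=\alpha\sqrt s\,\varphi\!\left(\sqrt s\,\alpha t+\frac{\beta}{\sqrt s}\right),\qquad I_\emptyset=1,\qquad I_{\ell w}(t,s)=\int_0^t\omega_\ell(u,s)I_w(u,s)\,du.$$

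For a scalar type $\tau=(v,b)$, put $B_{\tau,w}(t,s)=e^{svt^2/2+bt}I_w(t,s)$. These functions are smooth on $\mathbb R\times(0,\infty)$.

The next lemma is an instance of the independence principle for iterated integrals [4, 6]. We prove the version that we need.

**Lemma 10.** *For each fixed $s>0$, the functions $B_{\tau,w}(\cdot,s)$ are linearly independent over $\mathbb R$.*

*Proof.* Let $\mathcal R$ be the ring of finite sums $\sum_q r_qe^q$, where $r_q\in\mathbb R(t)$ and $q$ ranges over real polynomials with $q(0)=0$. Comparing growth as $t\to+\infty$ shows that the coefficients $r_q$ are unique. We have

$$\omega_\ell=\kappa_\ell e^{q_\ell},\qquad \kappa_\ell>0,\qquad q_\ell=-s\alpha^2t^2/2-\alpha\beta t,$$

and distinct letters have distinct $q_\ell$. It suffices to show that the $I_w$ are linearly independent over $\mathcal R$.

Suppose that $\sum_w y_wI_w=0$ is a nontrivial relation. Choose it to minimize first the largest length $k$ of a word that occurs, and then the number of pairs $(w,q)$ such that $|w|=k$ and $e^q$ occurs in $y_w$. Clearly $k\ge1$. After dividing by a unit $re^q$, we may assume that the coefficient of $e^0$ in $y_{w_0}$ is $1$, for some word $w_0=\ell_0w_1$ of length $k$.

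Differentiating gives

$$\sum_w\Big(y_w'+\sum_\ell\omega_\ell\,y_{\ell w}\Big)I_w=0.$$

At length $k$, no new pair appears and the pair $(w_0,0)$ disappears. By minimality, every coefficient in this relation vanishes. Thus $y_w$ is constant for $|w|=k$, and $y_{w_0}=1$.

The coefficient of $e^{q_{\ell_0}}I_{w_1}$ now gives

$$r'+q_{\ell_0}'r=-\kappa_{\ell_0}$$

for some rational function $r$. A complex pole of $r$ would give a pole of the left side, so $r$ is a polynomial. Since $q_{\ell_0}'$ has degree one, the left side is either zero or of positive degree. This is a contradiction. ∎

The following recursion over facets is standard for Gaussian measures of polyhedra; see [14].

**Lemma 11.** *For a scalar generator $f$, there are finite expansions*

$$M^f_\tau(t,s)=\sum_w c^f_{\tau,w}(s)B_{\tau,w}(t,s)$$

*with coefficients that are smooth on $(0,\infty)$.*

*Proof.* For a full-dimensional convex polyhedron $P\subset\mathbb R^d$ and a vector $a\in\mathbb R^d$, let $p_{P,a}(t,s)$ be the measure of $P$ under $\mathcal N(sta,sI_d)$. Completing the square gives

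$$\int_Pe^{t(\langle a,z\rangle+b)}\,d\gamma_s=e^{s\|a\|^2t^2/2+bt}\,p_{P,a}(t,s).$$

We show by induction on $d$ that $p_{P,a}$ is a finite combination of the $I_w$, with smooth coefficients depending only on $s$. For $d=0$ it equals $1$.

Let a facet $F$ lie in the hyperplane $\langle\nu_F,z\rangle+\beta_F=0$, where $\nu_F$ is its inward unit normal. Put $\alpha_F=\langle\nu_F,a\rangle$. Let $\bar F$ and $\bar a_F$ be the projections of $F$ and $a$ onto $\nu_F^\perp$. The divergence theorem gives

$$\partial_tp_{P,a}=\sum_F\alpha_F\sqrt s\,\varphi\!\left(\sqrt s\,\alpha_Ft+\frac{\beta_F}{\sqrt s}\right)p_{\bar F,\bar a_F}.$$

The factor multiplying $p_{\bar F,\bar a_F}$ is $\omega_{(\alpha_F,\beta_F)}$ if $\alpha_F>0$, is $-\omega_{(-\alpha_F,-\beta_F)}$ if $\alpha_F<0$, and is zero otherwise. Apply the induction hypothesis and integrate from $t=0$. The initial value $\gamma_s(P)$ is smooth in $s$. ∎

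### B. Proofs for Section 2.1

We prove a linear statement that contains Proposition 1 and Theorem 2 and also covers mixtures.

**Lemma 12.** *Let $f_1,\dots,f_k:\mathbb R^m\to\mathbb R^n$ be generators, and let $\lambda_j\in\mathbb R$ satisfy $\sum_j\lambda_j(f_j)_\#\gamma=0$. Then*

$$\sum_j\lambda_jM^{f_j}_\tau(\xi,s)=0\quad\text{for all }\tau,\xi,s,\qquad\text{and}\qquad\sum_j\lambda_j(J_{f_j})_\#\gamma=0.$$

*Proof.* **Step 1: an identity in the variance.** Let $f$ be a scalar generator and let $Z\sim\gamma$. Then

$$\sum_\tau M^f_\tau(t,s)=\mathbb E\,e^{tf(\sqrt sZ)}.$$

Since $f$ is continuous and piecewise affine, it is Lipschitz. Locally in $s$, the difference quotients of the integrand are therefore bounded by $C\|Z\|e^{C\|Z\|}$. Also, $\sqrt sZ$ is almost surely interior to a region. We may thus differentiate under the expectation.

On a region of type $\tau=(v,b_\tau)$ we have $\langle\nabla f(z),z\rangle=f(z)-b_\tau$. Hence

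$$2s\,\partial_s\sum_\tau M^f_\tau=\sum_\tau t(\partial_t-b_\tau)M^f_\tau.\tag{1}$$

**Step 2: scalar outputs.** Suppose $n=1$. Let $c_i=\sum_j\lambda_jc_i^{f_j}$, where $i=(\tau,w)$ ranges over the finite set $\Lambda$ of indices that occur in Lemma 11. Write $b_i=b_\tau$. The hypothesis gives $\sum_ic_i(1)B_i(\cdot,1)=0$, so $c(1)=0$ by Lemma 10.

Substitute the expansions into (1) and sum with weights $\lambda_j$. This gives

$$2s\sum_{i\in\Lambda}c_i'(s)B_i(t,s)=\sum_{i\in\Lambda}c_i(s)\big[t(\partial_t-b_i)-2s\,\partial_s\big]B_i(t,s).\tag{2}$$

Suppose $c(s_0)=0$. By Lemma 10, there are $|\Lambda|$ points $t_l$ for which the matrix $(B_i(t_l,s_0))_{l,i}$ is invertible. It remains invertible for $s$ near $s_0$. Evaluating (2) at these points yields

$$c'(s)=L(s)c(s)$$

near $s_0$, for a continuous matrix function $L$. Uniqueness for linear differential equations gives $c=0$ near $s_0$.

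The zero set of $c$ is thus nonempty, open and closed in $(0,\infty)$. So $c\equiv0$, which proves the first claim for $n=1$.

**Step 3: vector outputs.** For $u$ in a dense subset of $\mathbb R^n$, the map $(S,b)\mapsto(u^\top Su,\langle u,b\rangle)$ is injective on the finitely many types that occur. Step 2, applied to the generators $\langle u,f_j\rangle$, proves the first claim at $\xi=u$. Continuity extends it to all $\xi$.

**Step 4: the joint law.** With $\eta=(1-1/s)/2$, we have

$$s^{m/2}M^f_\tau(\xi,s)=\int_{\Omega_\tau^f}e^{\langle\xi,f(z)\rangle+\eta\|z\|^2}\,d\gamma(z).$$

This is the Laplace transform of the image of $\gamma|_{\Omega^f_\tau}$ under $z\mapsto(f(z),\|z\|^2)$, on the open set $\eta<1/2$. By uniqueness of Laplace transforms, the weighted sum of these image measures vanishes for each $\tau$.

On a region of type $(S,b)$, we have $J_f(z)=(f(z),\|z\|,f(z)-b,S)$. Summing over types proves the second claim. ∎

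*Proof of Corollary 4.* The density $d\gamma_s/d\gamma$ is a function of $\|z\|$, so Theorem 2 gives $f_\#\gamma_s=g_\#\gamma_s$. Letting $s\to0$ gives $f(0)=g(0)$. The Lipschitz constant of $f$ is the essential supremum of $\|Df\,Df^\top\|_{\mathrm{op}}^{1/2}$, which Theorem 2 also determines. ∎

### C. Proofs for Section 2.2

*Proof of Theorem 5.* The implications (3)⇒(1)⇒(2) are immediate.

**(4)⇒(3).** A cut-and-rotate map preserves every absolutely continuous rotation-invariant measure. Apply this to $\rho*\gamma_\epsilon$, and let $\epsilon\to0$, using the continuity of $f$ and $g$.

**(1)⇒(4).** We use an exhaustion argument of the kind familiar from ergodic theory [8]. Below, $P$ denotes a region of $f$ and $Q$ a region of $g$. For a rotation $O$, define

$$D_O=\bigcup\{Q\cap O^{-1}P:\ A_Q=A_PO,\ b_Q=b_P\}.$$

Almost everywhere on $D_O$ we have $J_g=J_f\circ O$, and in particular $g=f\circ O$. Call a pair $(U,V)$ of Borel sets *balanced* if

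$$(J_g)_\#(\gamma|_U)=(J_f)_\#(\gamma|_V).$$

*Claim.* If $(U,V)$ is balanced and $\gamma(U)>0$, then $\gamma(U\cap D_O\cap O^{-1}V)>0$ for some $O$.

Choose a type $\tau=(AA^\top,b)$, with $A\in\mathbb R^{n\times m}$, such that $\gamma(U\cap\Omega^g_\tau)>0$. Matrices of the same size with equal row Gram matrices differ by a rotation. For the regions of type $\tau$, we can therefore write $A_P=AO_P$ and $A_Q=AO_Q$. Summing over these regions, put

$$p=\sum_P\mathbf 1_{O_P(P\cap V)},\qquad q=\sum_Q\mathbf 1_{O_Q(Q\cap U)}.$$

Since $(U,V)$ is balanced, $p\,d\gamma$ and $q\,d\gamma$ have the same image under $y\mapsto(Ay,\|y\|)$. The fibers of this map are exactly the orbits of the compact group $K=\{k\in O(m):Ak=A\}$. The Haar average $\bar q(y)=\int_Kq(ky)\,dk$ is therefore a Borel function of $(Ay,\|y\|)$. It follows that

$$\int_K\!\int p(y)q(ky)\,d\gamma(y)\,dk=\int p\bar q\,d\gamma=\int q\bar q\,d\gamma=\int\bar q^{\,2}\,d\gamma>0.$$

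For some $k,P,Q$, the set of $y$ with $y\in O_P(P\cap V)$ and $ky\in O_Q(Q\cap U)$ thus has positive measure. Put $O=O_P^{-1}k^{-1}O_Q$. Then $A_PO=A_Q$, and the corresponding points $z=O_Q^{-1}ky$ lie in $U\cap D_O\cap O^{-1}V$. This proves the claim.

Start with $U^0=V^0=\mathbb R^m$, a balanced pair by Theorem 2. At stage $i$, let

$$\delta_i=\sup_O\gamma(U^i\cap D_O\cap O^{-1}V^i).$$

Choose $O_i$ so that $E_i=U^i\cap D_{O_i}\cap O_i^{-1}V^i$ has measure at least $\delta_i/2$. Set

$$U^{i+1}=U^i\setminus E_i,\qquad V^{i+1}=V^i\setminus O_iE_i.$$

Each pair $(U^i,V^i)$ is balanced, and so is the pair $(U^\infty,V^\infty)$ of decreasing intersections. The $E_i$ are disjoint, so $\delta_i\to0$. If $\gamma(U^\infty)>0$, the claim would give a common positive lower bound on all $\delta_i$. Hence $\gamma(U^\infty)=\gamma(V^\infty)=0$.

Each $E_i$ is a finite Boolean combination of half-spaces. Up to a null set, it splits into finitely many convex polyhedra. This proves (4).

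Under the hypothesis of Remark 6, each equation $A_Q=A_PO$ has at most two orthogonal solutions. Each rotation can contribute positive measure at only one stage, so finitely many pieces suffice.

**(2)⇒(1).** By taking linear projections of the output, we may assume $n=1$. We use a Wronskian multiplicity estimate; see [1] for the general method.

For each face $F$ of each region of $f$, let

$$Y_F(t)=\int_Fe^{tf(z)-\|z\|^2/2}\,d\mathcal H^{\dim F}(z).$$

On $F$, write $f(z)=\langle a_F,z\rangle+b_F$ with $a_F$ parallel to $F$. Apply the divergence theorem within $F$ to the field $a_Fe^{tf-\|z\|^2/2}$. This gives

$$Y_F'=(t\|a_F\|^2+b_F)Y_F+\sum_G\langle a_F,\nu_G\rangle Y_G,$$

where $G$ ranges over the facets of $F$, with inward unit normals $\nu_G$. Together with the equations for $g$, these form a system $Y'=H(t)Y$ of size $N$. The entries of $H$ are polynomials of degree at most one. The difference of the two moment generating functions is $y=e_0Y$, for a constant row vector $e_0$.

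Suppose $y\not\equiv0$. Extend it to a basis $y=y_1,\dots,y_r$ of the space $\{e_0\tilde Y:\tilde Y'=H\tilde Y\}$, where $r\le N$. Choose a fundamental matrix $\mathcal Y$ with

$$e_0\mathcal Y=(y_1,\dots,y_r,0,\dots,0).$$

Define $e_{j+1}=e_j'+e_jH$, so that $e_j$ has degree at most $j$. The matrix $E$ with rows $e_0,\dots,e_{r-1}$ satisfies $E=(W\ \ 0)\mathcal Y^{-1}$, where $W$ is the Wronskian matrix of $y_1,\dots,y_r$.

The $y_j$ are analytic and independent, so $\det W\not\equiv0$. Hence some $r\times r$ minor of $E$ is a nonzero polynomial, of degree at most $r(r-1)/2$. This minor equals $\det W$ times an analytic function. Every entry in the first column of $W$ vanishes at zero to order at least $\operatorname{ord}_0y-(r-1)$. Therefore

$$\operatorname{ord}_0y\le r-1+\operatorname{ord}_0\det W\le r-1+\frac{r(r-1)}2<\frac{N(N+1)}2.$$

This contradicts (2). So the moment generating functions agree, and (1) follows. ∎

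*Proof of Theorem 7.* Sufficiency holds because $T$ preserves the product of $\gamma$ and the uniform measure.

For necessity, define $J_F(z,\theta)=J_{F(\cdot,\theta)}(z)$, and likewise $J_G$. Apply Lemma 12 to the component generators $z\mapsto f(\mu_j+\Sigma_j^{1/2}z)$ of both models, with the weights of the second model negated. It shows that $J_F$ and $J_G$ have the same law.

Now repeat the proof of (1)⇒(4), with regions of the form $P\times\text{arc}$ and with $O(m)$ and $K$ replaced by $O(m)\times\mathbb T$ and $K\times\mathbb T$. The orbits of $K\times\mathbb T$ are exactly the fibers of $(y,\theta)\mapsto(Ay,\|y\|)$, as the claim requires. ∎

*Proof of Corollary 8.* By the preceding proof, two models with the same law have the same joint law of $(F(z,\theta),\|z\|)$. Reweighting by $d\gamma_s/d\gamma$ shows that they have the same law when every $\Sigma_j$ is replaced by $s\Sigma_j$. As $s\to0$, this law converges weakly to $\sum_j\pi_j\delta_{f(\mu_j)}$. ∎

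### D. Proof of Theorem 9

Write $\operatorname{Per}$ for Gaussian perimeter. We use two published results.

- Among sets of a given Gaussian measure in $(0,1)$, half-spaces minimize perimeter and are the only minimizers up to null sets [3].
- Let $2\le k\le d+1$. Among partitions of $\mathbb R^d$ into $k$ sets of prescribed positive Gaussian measures, the minimizers of total perimeter are, up to null sets, exactly the Voronoi partitions of $k$ equidistant points that have those measures [15].

**(a), sufficiency.** Let $f=\psi(\langle v,\cdot\rangle)$ with $\psi$ nondecreasing, and let $g_\#\gamma=f_\#\gamma$. Theorem 2 gives $\mathbb E\|\nabla g\|=\mathbb E\|\nabla f\|$. By the coarea formula,

$$\int\operatorname{Per}\{g>x\}\,dx=\int\operatorname{Per}\{f>x\}\,dx.$$

The two superlevel sets have equal measure for every $x$, and the nontrivial ones of $f$ are half-spaces. Hence almost every nontrivial superlevel set of $g$ is a half-space up to a null set. These half-spaces are nested, so they share an inward normal. After one rotation, $\{g>x\}$ and $\{f>x\}$ agree up to null sets for almost every $x$. By continuity, $g=f$.

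**(a), necessity.** Let $f$ be rigid. Pad it with one unused coordinate, and put $v(f)=\mathbb E[Zf(Z)]$. For a unit vector $u$, let $R$ be the reflection in $u^\perp$, and let $H=\{z:\langle u,z\rangle\ge0\}$.

The polarization $f^u$ [2] equals $\max(f,f\circ R)$ on $H$ and $\min(f,f\circ R)$ elsewhere. It is a generator. It has the same law as $f$, because it only permutes the values within each pair $\{z,Rz\}$. For the same reason, $v(f^u)$ and $v(f)$ have the same projection onto $u^\perp$. Their remaining components are

$$\langle v(f),u\rangle=\int_H\langle u,z\rangle(f-f\circ R)\,d\gamma,\qquad\langle v(f^u),u\rangle=\int_H\langle u,z\rangle|f-f\circ R|\,d\gamma.$$

Rigidity gives $\|v(f^u)\|=\|v(f)\|$. Thus $f\ge f\circ R$ on $H$ whenever $\langle v(f),u\rangle\ge0$.

Take distinct points $x,y$ of the original latent space with $\langle v(f),x\rangle\ge\langle v(f),y\rangle$. Use the extra coordinate to lift them to points $\tilde x,\tilde y$ of equal norm. Put $u=(\tilde x-\tilde y)/\|\tilde x-\tilde y\|$. Then $\tilde x\in H$ and $R\tilde x=\tilde y$. Also $\langle v(f),u\rangle\ge0$, since the last coordinate of $v(f)$ is zero. Hence $f(x)\ge f(y)$, so $f$ is a nondecreasing function of $\langle v(f),\cdot\rangle$.

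**(b).** Let $f:\mathbb R^m\to\mathbb R^n$ be injective. Its image is a finite union of closed polyhedra, on each of which $f^{-1}$ is affine. If $g$ has the same law, continuity forces $g$ to take all its values in this image. Thus $h=f^{-1}\circ g$ is a generator with law $\mathcal N(0,I_m)$.

Each coordinate of $h$ has the law of the rigid generator $z\mapsto z_1$, so it is linear by (a). Hence $h$ is a matrix with orthonormal rows. Completing it to a rotation proves rigidity.

**(c).** Let $C_0,\dots,C_m$ be the Voronoi cones of the vertices of a regular simplex centered at the origin of $\mathbb R^m$. Let $r(z)$ be the distance from $z$ to $\bigcup_j\partial C_j$. Choose distinct unit vectors $a_0,\dots,a_m\in\mathbb R^2$, and set

$$f(z)=r(z)a_j\qquad\text{for }z\in C_j.$$

On each cone, $r$ is a minimum of linear functions, so $f$ is a $1$-Lipschitz generator. The preimage of the open ray through $a_j$ is the interior of $C_j$, which contains no line. So $f$ does not factor through a linear map of lower rank.

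Let $g$ have the same law, and pad the generators and cones to a common dimension. By Corollary 4, $g$ is $1$-Lipschitz. Its values lie on the rays through the $a_j$. The sets $U_j=g^{-1}((0,\infty)a_j)$ are therefore open and disjoint, and each has measure $1/(m+1)$. The coarea formula gives

$$\sum_j\int_0^\delta\operatorname{Per}\big(U_j\cap\{\|g\|>x\}\big)\,dx\le\gamma(\|g\|<\delta)=\gamma(r<\delta)=\delta\sum_j\operatorname{Per}(C_j)+o(\delta).$$

Lower semicontinuity of perimeter yields $\sum_j\operatorname{Per}(U_j)\le\sum_j\operatorname{Per}(C_j)$. By [15], after a rotation we have $U_j=z_0+C_j$ up to null sets, for some $z_0$ in the span of the simplex. If $z_0\ne0$, choose $j$ with $z_0\in C_j$. Then $z_0+C_j\subsetneq C_j$ has smaller measure than $C_j$, which is impossible. So $z_0=0$.

Each open set $U_j$ now lies in the interior of $C_j$, so $g$ vanishes on $\bigcup_j\partial C_j$. The Lipschitz bound gives $\|g\|\le r$. Since $\mathbb E\|g\|=\mathbb E\,r$, continuity forces equality everywhere, and hence $g=f$. ∎
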